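# Exact thresholds and order-optimal sampling bounds for low-rank tensor recovery by SeMPIHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** SeMPIHT is the iterative hard thresholding algorithm of Goulart and Favier for tensors of low multilinear rank. For a tensor of order $P$, side $N$ and modal ranks $R$, its recovery theorem needs order $RN^{P-1}$ Gaussian measurements. Their simulations suggest that a fixed multiple of the number $\Phi$ of degrees of freedom is enough, and they left a proof open. We give two results on the unmodified algorithm. First, any fixed tensor of multilinear rank $(R,\dots,R)$ is stably recovered from $\mathcal O(R^P+RN^{P/2})$ measurements, whatever its condition number. This is $\mathcal O(\Phi)$ when $R\ge N^{P/(2P-2)}$. Second, for well-conditioned tensors with ranks proportional to the dimensions, we determine the exact error curve, convergence rate and threshold. With unit step size the threshold is $(3+2\sqrt2)\Phi\approx5.83\,\Phi$, which explains the reported empirical value $5.88\,\Phi$. With step size $1/2$, $(1+\varepsilon)\Phi$ measurements suffice for every $\varepsilon>0$, and no algorithm can succeed with $(1-\varepsilon)\Phi$.

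**Key words.** low-rank tensor recovery, multilinear rank, iterative hard thresholding, phase transition, Marchenko–Pastur law

**AMS subject classifications.** 15A69, 60B20, 90C26

## 1. Introduction

Low-rank tensor recovery asks for a tensor $\mathcal X^\star\in\mathbb T=\mathbb R^{N_1\times\cdots\times N_P}$, $P\ge3$, given $\mathbf y=\mathscr A(\mathcal X^\star)+\mathbf e\in\mathbb R^M$. In this paper the measurement operator $\mathscr A$ is *Gaussian*: its matrix has independent $\mathcal N(0,1/M)$ entries. The order $P$ is fixed.

We write $\bar N=\prod_pN_p$ and $\bar N_p=\bar N/N_p$, and define $\bar R$ and $\bar R_p$ likewise for $\mathbf r=(R_1,\dots,R_P)$. The mode-$p$ unfolding of $\mathcal X$ is $\mathcal X_{\langle p\rangle}$. The *modal operator* $\mathbf B_1\otimes\cdots\otimes\mathbf B_P$ maps $\mathcal X$ to $\mathcal X\times_1\mathbf B_1\cdots\times_P\mathbf B_P$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix or operator.

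The set $\mathcal L_{\mathbf r}$ consists of the tensors whose multilinear rank (mrank) is at most $\mathbf r$, that is, $\operatorname{rank}\mathcal X_{\langle p\rangle}\le R_p$ for all $p$. Its number of degrees of freedom is

$$\Phi=\bar R+\sum_pR_p(N_p-R_p).\tag{1}$$

As in [8], the ratio $\Phi/M$ is called the *regime*. The question is how large the regime can be while a tractable algorithm still recovers $\mathcal X^\star$.

### 1.1. Overview of the state of the art

Take $N_p=N$ and $R_p=R$, and let $\kappa$ be the ratio of the largest to the smallest nonzero modal singular value of $\mathcal X^\star$.

An intractable program recovers $\mathcal X^\star$ from $\mathcal O(\Phi)$ Gaussian measurements, while nuclear norm minimization of a balanced unfolding needs $\mathcal O(R^{\lfloor P/2\rfloor}N^{\lceil P/2\rceil})$ [12]. The restricted isometry property over $\mathcal L_{\mathbf r}$ also holds with $\mathcal O(\Phi)$ measurements [14]. However, the accompanying analysis of iterative hard thresholding assumes an unverified property of the iterates. Goulart and Favier [8] avoid such an assumption for SeMPIHT, at the cost of order $RN^{P-1}$ measurements. A bound of the same order appears in [4].

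Smaller bounds are known for local methods with a spectral initialization. Han, Willett and Zhang [9] obtain order $R^P+RN^{P/2}$ for bounded $\kappa$. For $P=3$ their leading term is $\kappa^4RN^{3/2}$, and that of Tong et al. [15] is $\kappa^2R^{3/2}N^{3/2}$ (see [15, Table 2]). The preprint [1] announces $\mathcal O(NR^2+R^{P+1})$ for a Riemannian method, which exceeds $\Phi$ by a factor of order $R$. Luo and Zhang [10] give low-degree evidence that polynomial-time methods need order $N^{P/2}$ measurements. A bound $\mathcal O(\Phi)$ should therefore be expected only when the rank is large enough. None of these works identifies the constant in front of $\Phi$.

### 1.2. Our contributions and paper organization

In [8], Goulart and Favier observe that SeMPIHT succeeds with a number of Gaussian measurements proportional to $\Phi$, and they pose the proof of this fact as an open problem. We prove it for large ranks, in two forms.

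- Theorem 2 gives a performance bound of the same form as theirs, with $\mathcal O(R^P+RN^{P/2})$ measurements and no dependence on $\kappa$.
- Theorem 4 finds the exact constants when the ranks are proportional to the dimensions and $\kappa$ is bounded. To our knowledge, it is the first proof that a polynomial-time method recovers low-mrank tensors from $(1+\varepsilon)\Phi$ Gaussian measurements.

Neither result modifies the algorithm or splits the sample. Unlike the theorem of [8], both concern a tensor fixed before $\mathscr A$ is drawn.

Section 2 recalls the algorithm and its known guarantee. Section 3 states the new results, and section 4 compares them with the simulations of [8]. Section 5 concludes. The proofs are in the appendices.

## 2. The SeMPIHT algorithm

Number the modes in the order in which they are processed. The operator of sequentially optimal modal projections (SeMP), which is the sequentially truncated higher-order SVD of [16], is

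$$\mathscr S_{\mathbf r}(\mathcal V)=\Pi\mathcal V,\qquad\Pi=\Pi_1\otimes\cdots\otimes\Pi_P.$$

Here $\Pi_p$ is the orthogonal projector onto a dominant $R_p$-dimensional left singular subspace of $(\mathcal V\times_1\Pi_1\cdots\times_{p-1}\Pi_{p-1})_{\langle p\rangle}$. Ties may be broken arbitrarily. SeMPIHT computes

$$\mathcal V_k=\mathcal X_{k-1}+\mu_k\mathscr A^\dagger\big(\mathbf y-\mathscr A(\mathcal X_{k-1})\big),\qquad\mathcal X_k=\mathscr S_{\mathbf r}(\mathcal V_k)=\Pi^{(k)}\mathcal V_k,\tag{2}$$

where $\mathscr A^\dagger$ is the adjoint. The step size is either constant or given by the normalized rule of [14],

$$\mu_k=\frac{\|\mathcal G_k\|_F^2}{\|\mathscr A(\mathcal G_k)\|^2},\qquad\mathcal G_k=\Pi^{(k-1)}\mathscr A^\dagger\big(\mathbf y-\mathscr A(\mathcal X_{k-1})\big).\tag{3}$$

We set $\mu_k=1$ whenever (3) is undefined. The guarantee to be improved is the following.

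**Theorem 1** ([8, Th. 5]). *Suppose that $\big|\|\mathscr A(\mathcal X)\|^2-\|\mathcal X\|_F^2\big|\le\delta\|\mathcal X\|_F^2$ whenever $\operatorname{rank}\mathcal X_{\langle1\rangle}\le3R_1$, and that $\xi=2^P\delta<1$. Let $\mathcal X^\star_{\mathbf r}$ be a best approximation of $\mathcal X^\star$ in $\mathcal L_{\mathbf r}$. For $\mathcal X_0\in\mathcal L_{\mathbf r}$ and $\mu_k=1$,*

$$\|\mathcal X^\star_{\mathbf r}-\mathcal X_k\|_F\le\xi^k\|\mathcal X^\star_{\mathbf r}-\mathcal X_0\|_F+\frac{2^P\sqrt{1+\delta}}{1-\xi}\|\mathscr A(\mathcal X^\star-\mathcal X^\star_{\mathbf r})+\mathbf e\|.\tag{4}$$

A version for (3) is also given in [8]. The hypothesis makes $\mathscr A$ injective on a subspace of dimension $R_1\bar N_1$, and so forces $M\ge R_1\bar N_1$.

## 3. Theoretical recovery results

### 3.1. An order-optimal sampling bound

Put $\Psi=\sum_pN_pR_p$.

**Theorem 2.** *For every $\xi\in(0,1)$ there is $C=C(P,\xi)$ with the following property. Fix $\mathcal X^\star,\mathcal X_0\in\mathbb T$, $\mathcal X^\star_{\mathbf r}\in\mathcal L_{\mathbf r}$ and $\mathbf e\in\mathbb R^M$, and let $\mathscr A$ be Gaussian with*

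$$M\ge C\Big(\bar R+\Psi+\sqrt{R_1\bar N_1\Psi}\Big).\tag{5}$$

*With probability at least $1-e^{-\Psi}$, the iterates (2), with $\mu_k=1$ or with the rule (3), satisfy for all $k$*

$$\|\mathcal X^\star_{\mathbf r}-\mathcal X_k\|_F\le\xi^k\|\mathcal X^\star_{\mathbf r}-\mathcal X_0\|_F+\frac{12P^{3/2}}{1-\xi}\big(\|\mathcal X^\star-\mathcal X^\star_{\mathbf r}\|_F+\|\mathbf e\|\big).\tag{6}$$

*Proof.* See Appendix A. ∎

**Corollary 3.** *Let $N_p=N$, $R_p=R$, $\mathcal X^\star\in\mathcal L_{\mathbf r}$ and $\mathbf e=\mathbf 0$. There is $C=C(P)$ such that, if $M\ge C(R^P+RN^{P/2})$, then $\mathcal X_k\to\mathcal X^\star$ linearly with probability at least $1-e^{-PNR}$. If $R\ge N^{P/(2P-2)}$, it suffices that $M\ge2C\Phi$.*

*Proof.* Here $\Psi=PNR$ and $\sqrt{R_1\bar N_1\Psi}=\sqrt P\,RN^{P/2}$. The condition on $R$ gives $RN^{P/2}\le R^P\le\Phi$. ∎

For third-order tensors, the order observed in [8] thus holds for all $R\ge N^{3/4}$.

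The proof uses the known fact that a nearly isotropic perturbation of a Gram matrix hardly moves its dominant subspace, however large that perturbation is [2]. The difficulty is that the residual depends on $\mathscr A$. A union bound over all low-mrank errors would put $\Phi$ in place of $\Psi$ under the square root in (5), and order-optimality would be lost. We instead express the error through the projectors chosen so far, which carry only $\Psi$ parameters per iteration. Older projectors receive geometrically smaller weights.

### 3.2. Exact thresholds

Consider a sequence of problems indexed by $N\to\infty$, under the following assumptions with fixed $c_0>0$ and $\kappa\ge1$.

- **(H1)** $c_0N\le R_p<N_p\le N$ for all $p$, and $\Phi/M\to\theta\in(0,1)$.
- **(H2)** $\mathcal X^\star$ is fixed before $\mathscr A$ is drawn and has mrank exactly $\mathbf r$. Its nonzero modal singular values lie in $[\sigma,\kappa\sigma]$ for some $\sigma>0$.
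- **(H3)** $\mathcal X_0=0$, and $\mu_k=\mu$ is constant, with $0<\mu\le1/(1+\theta)$ or $\mu\ge1$.

Let $\lambda_\pm=(1\pm\sqrt\theta)^2$. Let $\nu_\theta$ be the Marchenko–Pastur law [11], which has density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\theta\lambda)$ on $[\lambda_-,\lambda_+]$. Define

$$\xi_0=\max\{|1-\mu\lambda_-|,\,|1-\mu\lambda_+|\}.\tag{7}$$

**Theorem 4.** *Assume (H1)–(H3).*

*(i) If $\mathbf e=\mathbf 0$, then for each fixed $k$, in probability,*

$$\frac{\|\mathcal X^\star-\mathcal X_k\|_F^2}{\|\mathcal X^\star\|_F^2}\longrightarrow\int(1-\mu\lambda)^{2k}\,d\nu_\theta(\lambda).\tag{8}$$

*(ii) If $\xi_0<\xi<1$, there are $c,C>0$ independent of $N$ such that, with probability tending to one,*

$$\|\mathcal X^\star-\mathcal X_k\|_F\le\xi^k\|\mathcal X^\star\|_F+C\|\mathbf e\|\tag{9}$$

*simultaneously for all $k$ and all $\mathbf e$ with $\|\mathbf e\|\le c\sigma$.*

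*(iii) If $\xi_0>1$ and $\mathbf e=\mathbf 0$, then $\sup_k\|\mathcal X^\star-\mathcal X_k\|_F/\|\mathcal X^\star\|_F\to\infty$ in probability.*

*Proof.* See Appendix B. ∎

The $2k$th root of the integral in (8) tends to $\xi_0$, so (9) fails for every $\xi<\xi_0$. The vector $\mathbf e$ in (9) may depend on $\mathscr A$, and can therefore include a small modeling error as in (4).

The simulations of [8] use *T1 tensors*, which are Tucker models with independent standard Gaussian core and factors.

**Corollary 5.** *Let $\mathcal X^\star$ be a T1 tensor with $c_0N\le R_p\le(1-c_0)N_p$ and $N_p\le N$. Let $\mathbf e=\mathbf 0$, $\mathcal X_0=0$ and $\Phi/M\to\theta>0$.*

*(a) With $\mu=1$, SeMPIHT converges to $\mathcal X^\star$ with probability tending to one if $\theta<3-2\sqrt2$. If $3-2\sqrt2<\theta<1$, its largest relative error tends to infinity in probability.*

*(b) With $\mu=1/2$, it converges to $\mathcal X^\star$ with probability tending to one for every $\theta<1$.*

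*(c) If $\theta>1$ and $N$ is large, every algorithm recovers $\mathcal X^\star$ with probability zero.*

*Proof.* By (10) below, the factors and the core unfoldings have bounded condition numbers with probability tending to one. Since the $R_p$ are comparable, (H2) then holds, and we condition on $\mathcal X^\star$.

For $\mu=1$ we have $\xi_0=2\sqrt\theta+\theta$, which equals $1$ at $\theta=3-2\sqrt2$. For $\mu=1/2$ we have $\xi_0=1-\lambda_-/2<1$. This gives (a) and (b).

If $\theta>1$, then eventually $M<\bar R$. Given the factors, $\mathscr A$ and $\mathbf y$, the core is Gaussian on an affine space of positive dimension. Its conditional law has no atoms, which gives (c). ∎

The negative part of (a) excludes any bound of the form (4). It does not exclude a return to $\mathcal X^\star$ after the error has grown.

### 3.3. Comparison with previous results

Table 1 lists sufficient numbers of Gaussian measurements for $P=3$.

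*Table 1. Sampling bounds for $N\times N\times N$ tensors of mrank $(R,R,R)$.*

| Result | Measurements | Scope |
|---|---|---|
| SeMPIHT [8] | $\mathcal O(RN^2)$ | all tensors simultaneously |
| Regularized gradient descent [9] | leading term $\kappa^4RN^{3/2}$ | fixed tensor |
| Scaled gradient descent [15] | leading term $\kappa^2R^{3/2}N^{3/2}$ | fixed tensor |
| SeMPIHT, Theorem 2 | $\mathcal O(R^3+RN^{3/2})$ | fixed tensor, any $\kappa$ |
| SeMPIHT, Theorem 4, $\mu=1$ | $(3+2\sqrt2+\varepsilon)\Phi$ | (H1)–(H3) |
| SeMPIHT, Theorem 4, $\mu=1/2$ | $(1+\varepsilon)\Phi$ | (H1)–(H3) |

When $R=\alpha N$, Theorem 1 needs at least $\alpha N^P$ measurements. Theorem 4 needs only slightly more than $\alpha^PN^P$.

## 4. Comparison with simulation results

We ran no new experiments, but Corollary 5 can be compared with [8, sec. 5.3]. There, for $P=3$ and $N\in\{10,15,20\}$, the largest recoverable $\Phi/\bar N$ grows about linearly with $M/\bar N$.

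With unit step size the reported slope is about $0.17$, and the corollary gives $3-2\sqrt2=0.1716\ldots$. With an adaptive step size heuristic the reported slope is about $0.9$. We do not analyze that heuristic. The corollary shows that the constant step size $1/2$ already attains the largest possible limiting slope, which is $1$.

## 5. Conclusions

SeMPIHT needs only $\mathcal O(\Phi)$ Gaussian measurements once $R\ge N^{P/(2P-2)}$, regardless of conditioning. For well-conditioned tensors of proportional rank, it behaves asymptotically like gradient descent on the core with known modal subspaces, and this determines its thresholds exactly.

We have not found the exact thresholds for ill-conditioned tensors, for ranks $R=o(N)$, or for adaptive step sizes. Constant step sizes between $1/(1+\theta)$ and $1$ are also left open, because the inequality in Lemma 10 can fail there.

## Appendix A. Proof of Theorem 2

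We use two standard estimates for an $n\times m$ standard Gaussian matrix $\mathbf G$. If $n\le m$, then with probability at least $1-2e^{-u^2/2}$ all its singular values $s_i$ satisfy [5]

$$|s_i-\sqrt m|\le\sqrt n+u.\tag{10}$$

For any $n$ and $m$, with probability at least $1-2e^{-u}$ [17, Th. 4.6.1],

$$\|\mathbf G\mathbf G^T-m\mathbf I\|\le C\big(\sqrt{m(n+u)}+n+u\big).\tag{11}$$

In this appendix, constants $C$ depend only on $P$, except the one in (5). Two lemmas precede the proof. The first is the usual net argument in multilinear form.

**Lemma 6.** *Let $g$ be real-valued and linear in each of $m$ arguments. Suppose that argument $i$ ranges over one of the following sets:*

- *the unit ball of a Euclidean space of dimension $d_i$;*
- *the matrices of a given size, at most $n\times n$, with rank at most $r$ and norm at most $1$;*
- *the orthogonal projectors on $\mathbb R^n$ of rank at most $r$.*

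*In the last two cases put $d_i=nr$. There is a set of at most $(Cm)^{C\sum_id_i}$ admissible tuples, independent of $g$, on which $\max|g|\ge\frac12\sup|g|$.*

*Proof.* Take an $\eta$-net of each set with $\eta=1/(4m)$, using the spectral norm for matrices. A contraction of rank at most $r$ is $\mathbf U\mathbf V^T$ for contractions $\mathbf U,\mathbf V$ with $r$ columns, so the volume bound gives the stated cardinality.

In each set, a difference of norm at most $\eta$ lies in $2\eta$ times the symmetric convex hull of the set. For contractions, split the SVD of the difference into two parts of rank at most $r$. For projectors, take its positive and negative parts. Replacing the arguments by net points one at a time thus changes $g$ by at most $2m\eta\sup|g|$. ∎

**Absorbing the noise.** The iterates depend on $(\mathscr A,\mathbf e)$ only through $(\mathscr A^\dagger\mathscr A,\mathscr A^\dagger\mathbf e)$. By rotation invariance, the law of this pair is unchanged if $\mathbf e$ is replaced by $\|\mathbf e\|\mathbf a/\|\mathbf a\|$, where $\mathbf a\sim\mathcal N(0,\mathbf I/M)$ is independent of $\mathscr A$. We make this replacement.

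Adjoin to $\mathbb T$ an orthogonal unit vector $f$ and set $\mathscr A(f)=\mathbf a$. The extended operator is again Gaussian. On the extended space put $\mathscr K=\mathscr A^\dagger\mathscr A-\mathscr I$, and let every modal operator vanish on $f$.

**A norm adapted to the iteration.** Write $\mathcal X=\mathcal X^\star_{\mathbf r}$ and $\mathcal W=\mathcal X^\star-\mathcal X$. Let $\mathbb E_0$ be the span of $\mathcal X_0$, $\mathcal W$ and all tensors $\mathcal X\times_p\mathbf B$ with $\mathbf B\in\mathbb R^{N_p\times N_p}$. This space is deterministic, contains $\mathcal X$, and has dimension at most $\Psi+2$.

Let $\mathfrak B$ be the set of modal operators whose $p$th factor has rank at most $R_p$ and norm at most $1$, for every $p$. Let $\mathfrak B'$ be the larger set in which each factor may also be the identity. Define the *atoms of depth $j$* by

$$\mathbb A_0=\{f\}\cup\{\mathscr Bt:\mathscr B\in\mathfrak B',\ t\in\mathbb E_0,\ \|t\|\le1\},\qquad\mathbb A_j=\{\mathscr B\mathscr Kx:\mathscr B\in\mathfrak B,\ x\in\mathbb A_{j-1}\}.$$

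With $\delta=\xi/(12P^{3/2})$, put

$$\|x\|_\diamond=\inf\Big\{\sum_i|c_i|\delta^{j_i}:\ x=\sum_ic_ix_i,\ x_i\in\mathbb A_{j_i}\Big\},$$

where the sums are finite. This is a weighted atomic gauge in the sense of [3], with atoms that depend on $\mathscr A$. It is homogeneous and subadditive, and $\|f\|_\diamond\le1$. By construction,

$$\|t\|_\diamond\le\|t\|\ \ (t\in\mathbb E_0),\qquad\|\mathscr Bx\|_\diamond\le\|x\|_\diamond\ \ (\mathscr B\in\mathfrak B'),\qquad\|\mathscr B\mathscr Kx\|_\diamond\le\delta\|x\|_\diamond\ \ (\mathscr B\in\mathfrak B).\tag{12}$$

Finally, let $\mathfrak Q\subset\mathfrak B'$ consist of the operators $\mathbf Q_1\otimes\cdots\otimes\mathbf Q_p\otimes\mathbf I\otimes\cdots\otimes\mathbf I$, $p\ge1$, in which each $\mathbf Q_q$ is an orthogonal projector of rank at most $R_q$. Their ranks are at most $R_1\bar N_1$.

**Lemma 7.** *If the constant in (5) is large enough, the following holds with probability at least $1-e^{-\Psi}$. First, $|\langle\mathscr Kx,x\rangle|\le\frac\delta2\|x\|^2$ for $x\in\mathcal L_{\mathbf r}\cup\{f\}$. Second, for all $x,x'$ of finite gauge and all $\mathscr Q,\mathscr Q'\in\mathfrak Q$ of equal rank,*

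$$\|x\|\le\|x\|_\diamond,\qquad|\langle\mathscr Kx,x'\rangle|\le\delta\|x\|_\diamond\|x'\|_\diamond,\qquad|\langle\mathscr Kx,(\mathscr Q-\mathscr Q')\mathscr Kx\rangle|\le\delta^2\|x\|_\diamond^2.\tag{13}$$

*Proof.* Write the constant in (5) as $\varepsilon^{-2}$, with $\varepsilon\le1$.

*Step 1: the first two inequalities.* Let $\mathbb D$ be the union of $\mathbb A_0$ and the unit ball of $\mathcal L_{\mathbf r}$. It is a union of boundedly many multilinear images of sets as in Lemma 6, with total dimension at most $C(\bar R+\Psi)$. Apply (11) on the span of each pair of net points, with $u=C(\bar R+\Psi)$. With probability at least $1-e^{-\Psi}/2$,

$$|\langle\mathscr Kx,x'\rangle|\le\gamma:=C\varepsilon\qquad(x,x'\in\mathbb D).\tag{14}$$

Take $\varepsilon$ so small that $\gamma\le\delta/2$. This proves the first assertion.

For $\mathscr B\in\mathfrak B$ and $\|w\|\le1$ we have $\mathscr B^\dagger w\in\mathbb D$. Hence (14) gives $\mathscr B\mathscr K\mathbb D\subset\gamma\mathbb D$, and by induction $\mathbb A_j\subset\gamma^j\mathbb D$. The first two inequalities in (13) follow. We also obtain

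$$\|x\|\le\gamma^j,\qquad\|\mathscr Ax\|\le2\gamma^j\qquad(x\in\mathbb A_j).\tag{15}$$

*Step 2: one pair of atoms.* For $x\in\mathbb A_j$, $x'\in\mathbb A_{j'}$ and $\mathscr Q\in\mathfrak Q$, put $n=j+j'+1$ and

$$g=\langle\mathscr Kx,\mathscr Q\mathscr Kx'\rangle-\frac{\operatorname{tr}\mathscr Q}{M}\langle\mathscr Ax,\mathscr Ax'\rangle.$$

Fix $\mathscr Q$, the two atoms of depth zero from which $x$ and $x'$ are built, and the $j+j'$ operators of $\mathfrak B$ used to build them. Let $\mathbb S_0$ be spanned by those two atoms and by the ranges of those operators and their adjoints. Then $\mathbb S=\mathbb S_0+\mathscr Q\mathbb S_0$ is deterministic and has dimension at most $Cn\bar R$. Its orthogonal projector $\mathscr P_{\mathbb S}$ commutes with $\mathscr Q$.

In the construction of $x$ and $x'$, every $\mathscr K$ can be replaced by $\mathscr P_{\mathbb S}\mathscr K\mathscr P_{\mathbb S}$. Thus $x,x'\in\mathbb S$, and the vectors $z=\mathscr Ax$ and $z'=\mathscr Ax'$ depend only on $\mathscr A\mathscr P_{\mathbb S}$. Moreover,

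$$\langle\mathscr Kx,\mathscr Q\mathscr Kx'\rangle=\langle\mathscr P_{\mathbb S}\mathscr Kx,\mathscr Q\mathscr P_{\mathbb S}\mathscr Kx'\rangle+\langle\mathscr A^\dagger z,\mathscr Q\mathscr P_{\mathbb S}^\perp\mathscr A^\dagger z'\rangle.$$

Let $u=C_1n^2\Psi$, where $C_1=C_1(P)$ is chosen in Step 3. By (11), $\|\mathscr P_{\mathbb S}\mathscr K\mathscr P_{\mathbb S}\|\le Cn^2\varepsilon$ except with probability $2e^{-u}$. The first term is then at most $Cn^4\varepsilon^2\|x\|\|x'\|$ in absolute value.

Conditionally on $\mathscr A\mathscr P_{\mathbb S}$, the second term equals $M^{-1}\sum_{i\le d}\langle\mathbf g_i,z\rangle\langle\mathbf g_i,z'\rangle$ for independent standard Gaussian vectors $\mathbf g_i$, where

$$\operatorname{tr}\mathscr Q-\dim\mathbb S\le d\le\operatorname{tr}\mathscr Q\le R_1\bar N_1.$$

Apply (11) on the span of $z$ and $z'$. Except with probability $2e^{-u}$, this term differs from $(\operatorname{tr}\mathscr Q/M)\langle z,z'\rangle$ by at most

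$$\frac CM\Big(\sqrt{R_1\bar N_1u}+u+n\bar R\Big)\|z\|\|z'\|\le Cn^2\varepsilon^2\|z\|\|z'\|.$$

Outside these two exceptional events, (15) implies $|g|\le Cn^4\varepsilon^2\gamma^{n-1}$.

*Step 3: all pairs of atoms.* Fix $j$ and $j'$. There are boundedly many ways to specify which factors are identities and which starting atoms equal $f$. For each of them, $g$ is multilinear in at most $Cn$ remaining arguments, of total dimension at most $Cn\Psi$. The net of Lemma 6 has at most $e^{Cn^2\Psi}$ points.

Choose $C_1$ so that the exceptional probabilities, summed over all these nets and all $j,j'$, total at most $e^{-\Psi}/2$. On the remaining event and (14), for all atoms and all $\mathscr Q$,

$$|g|\le Cn^4\varepsilon^2\gamma^{n-1}\le\tfrac12\delta^{2+j+j'}.$$

The last inequality holds for all $n$ once $\varepsilon$ is small in terms of $P$ and $\delta$. Subtracting the forms for $\mathscr Q$ and $\mathscr Q'$ cancels the trace terms. Expanding $x$ in atoms gives the third inequality in (13). ∎

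*Proof of Theorem 2.* Work on the event of Lemma 7. Its first assertion gives $\|\mathbf a\|\ge1/2$, and $|\mu_k-1|\le\delta$ for the rule (3).

Put $\mathcal D_k=\mathcal X-\mathcal X_k$. Since $\mathcal D_0\in\mathbb E_0$, we have $\|\mathcal D_0\|_\diamond\le\|\mathcal D_0\|_F$. Consider iteration $k$, assuming that $\mathcal D_{k-1}$ has finite gauge, and set

$$x=\mu_k\Big(\mathcal D_{k-1}+\mathcal W+\frac{\|\mathbf e\|}{\|\mathbf a\|}f\Big),\qquad\mathcal F=\mu_k\mathcal W+(\mu_k-1)\mathcal D_{k-1}.$$

Then $\mathcal V_k=\mathcal X+\mathcal F+\mathscr Kx$ up to a multiple of $f$, which modal operators annihilate. Also,

$$\eta:=\|\mathcal F\|_\diamond+\delta\|x\|_\diamond\le3\delta\|\mathcal D_{k-1}\|_\diamond+3(\|\mathcal W\|_F+\|\mathbf e\|).\tag{16}$$

Let $\Pi=\Pi_1\otimes\cdots\otimes\Pi_P$ be the projector chosen at this iteration. Let $\mathbf P_p$ be an orthogonal projector of rank $R_p$ with $\mathcal X\times_p\mathbf P_p=\mathcal X$. Fix $p$. Let $\mathscr Q\in\mathfrak Q$ have factors $\Pi_1,\dots,\Pi_p$, and let $\mathscr Q'$ have factors $\Pi_1,\dots,\Pi_{p-1},\mathbf P_p$. Put

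$$\mathcal Y_p=(\mathscr Q'-\mathscr Q)\mathcal X=\mathcal X\times_1\Pi_1\cdots\times_{p-1}\Pi_{p-1}\times_p\Pi_p^\perp.$$

The optimality of $\Pi_p$ gives $\langle\mathcal V_k,(\mathscr Q'-\mathscr Q)\mathcal V_k\rangle\le0$. With $w=\mathcal F+\mathscr Kx$, this reads

$$\|\mathcal Y_p\|_F^2\le-2\langle\mathcal Y_p,w\rangle+\langle w,(\mathscr Q-\mathscr Q')w\rangle.$$

Since $\mathcal Y_p\in\mathcal L_{\mathbf r}$, it is fixed by an orthogonal projector in $\mathfrak B$. So (12) and (13) give $|\langle\mathcal Y_p,w\rangle|\le\eta\|\mathcal Y_p\|_F$. They also bound the last term by

$$\|\mathcal F\|_\diamond^2+4\delta\|\mathcal F\|_\diamond\|x\|_\diamond+\delta^2\|x\|_\diamond^2\le3\eta^2.$$

Hence $\|\mathcal Y_p\|_F\le3\eta$. The $\mathcal Y_p$ are mutually orthogonal and sum to $\mathcal X-\Pi\mathcal X$, so $\|\mathcal X-\Pi\mathcal X\|_F\le3\sqrt P\,\eta$.

Because $\mathcal X\times_p\Pi_p^\perp\in\mathbb E_0$, (12) converts this into a bound on the gauge:

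$$\|\mathcal Y_p\|_\diamond\le\|\mathcal X\times_p\Pi_p^\perp\|_F\le\|\mathcal X-\Pi\mathcal X\|_F\le3\sqrt P\,\eta.$$

Finally, $\mathcal D_k=\sum_p\mathcal Y_p-\Pi w$ and $\|\Pi w\|_\diamond\le\eta$. By (16),

$$\|\mathcal D_k\|_\diamond\le4P^{3/2}\eta\le\xi\|\mathcal D_{k-1}\|_\diamond+12P^{3/2}(\|\mathcal W\|_F+\|\mathbf e\|).$$

Iterating and using $\|\mathcal D_k\|_F\le\|\mathcal D_k\|_\diamond$ proves (6). ∎

## Appendix B. Proof of Theorem 4

By scaling, assume $\sigma=1$. Then $\|\mathcal X^\star\|_F^2$ has order $N$, $M$ has order $N^P$, and $\bar R/M\to\theta$. We write "w.h.p." for "with probability tending to one." Constants may depend on $P,c_0,\kappa,\theta,\mu$ and the rates chosen below, but never on $N$. Dependence on an iteration number is shown by a subscript.

Let $\mathbf P_p$ project onto the column space of $\mathcal X^\star_{\langle p\rangle}$. Put $\mathscr P=\mathbf P_1\otimes\cdots\otimes\mathbf P_P$, and call its range $\mathbb C_0$ the *core space*. Let $\mathscr P_T$ be the orthogonal projector onto the tangent space

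$$T=\mathbb C_0\oplus\bigoplus_p\{\mathcal X^\star\times_p\mathbf B:\mathbf P_p\mathbf B=0\},\qquad\dim T=\Phi.$$

Write $\mathscr H=\mathscr A^\dagger\mathscr A$ and $\|\mathcal X\|_{\rm op}=\max_p\|\mathcal X_{\langle p\rangle}\|\le\|\mathcal X\|_F$. For matrices, $\|\cdot\|_{\rm op}$ is the spectral norm. We often use

$$\|\mathcal X\times_p\mathbf B\|_*\le\|\mathbf B\|_*\|\mathcal X\|_{\rm op},\qquad*\in\{{\rm op},F\}.\tag{17}$$

We compare SeMPIHT with the *reference sequence*

$$\tilde{\mathcal X}_0=0,\qquad\tilde{\mathcal V}_k=\tilde{\mathcal X}_{k-1}+\mu\mathscr H(\mathcal X^\star-\tilde{\mathcal X}_{k-1}),\qquad\tilde{\mathcal X}_k=\mathscr P\tilde{\mathcal V}_k.$$

Its error is $\tilde{\mathcal D}_k=\mathcal X^\star-\tilde{\mathcal X}_k=(\mathscr I-\mu\mathscr P\mathscr H\mathscr P)^k\mathcal X^\star$. This is gradient descent for a Gaussian least-squares problem, whose description by the Marchenko–Pastur law is well known (see, e.g., [13]). The task is to show that SeMPIHT follows it for all time. Five lemmas are needed.

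For a tensor $\mathcal V$, let $\mathbf G_p(\mathcal V)=\mathbf Y\mathbf Y^T$, where $\mathbf Y=(\mathcal V\times_1\mathbf P_1\cdots\times_{p-1}\mathbf P_{p-1})_{\langle p\rangle}$, and put $\mathbf O_p(\mathcal V)=\mathbf P_p^\perp\mathbf G_p(\mathcal V)\mathbf P_p$. We say that $\mathcal V$ *has gap $g$* if, for every $p$, the smallest eigenvalue of the diagonal block of $\mathbf G_p(\mathcal V)$ on the range of $\mathbf P_p$ exceeds the largest eigenvalue of the other diagonal block by at least $g$.

**Lemma 8.** *Suppose that $\tilde{\mathcal V}$ has gap $g>0$ and $\|\tilde{\mathcal V}\|_{\rm op}\le L$. For $*\in\{{\rm op},F\}$ put*

$$\omega_*=\|\mathcal V-\tilde{\mathcal V}\|_*+\max_p\|\mathbf O_p(\tilde{\mathcal V})\|_*.$$

*There are $c,C>0$, depending only on $P,g,L$, such that if $\omega_{\rm op}\le c$, the SeMP projectors of $\mathcal V$ satisfy*

$$\|\Pi_p-\mathbf P_p\|_*\le C\omega_*,\qquad\|\mathscr S_{\mathbf r}(\mathcal V)-\mathscr P\tilde{\mathcal V}\|_F\le C\omega_F.$$

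*Proof.* Use induction on $p$. By telescoping and (17), the tensors $\mathcal V\times_1\Pi_1\cdots\times_{p-1}\Pi_{p-1}$ and $\tilde{\mathcal V}\times_1\mathbf P_1\cdots\times_{p-1}\mathbf P_{p-1}$ differ in the norm $*$ by at most

$$\|\mathcal V-\tilde{\mathcal V}\|_*+L\sum_{q<p}\|\Pi_q-\mathbf P_q\|_*\le C\omega_*.$$

So the Gram matrix that defines $\Pi_p$ is within $C\omega_*$ of the block diagonal part of $\mathbf G_p(\tilde{\mathcal V})$. The dominant projector of the latter is $\mathbf P_p$.

By the Davis–Kahan theorem [6], a symmetric perturbation $\mathbf E$ with $\|\mathbf E\|\le g/4$ moves a dominant projector with spectral gap $g$ by at most $C\|\mathbf E\|_*/g$, in either norm. This proves the first claim. The same telescoping over all $P$ modes proves the second. ∎

**Lemma 9.** *For all sufficiently small $\varepsilon>0$, if $\mathcal V$ and $\mathcal V'$ are within $\varepsilon$ of $\mathcal X^\star$ in $\|\cdot\|_{\rm op}$, then*

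$$\|\mathscr S_{\mathbf r}(\mathcal V)-\mathscr S_{\mathbf r}(\mathcal V')-\mathscr P_T(\mathcal V-\mathcal V')\|_F\le C\varepsilon\|\mathcal V-\mathcal V'\|_F.$$

*Proof.* Let $\|\mathbf Y-\mathcal X^\star_{\langle p\rangle}\|\le\varepsilon\le1/4$. Then $\mathbf Y\mathbf Y^T$ has $R_p$ eigenvalues in $[9/16,(\kappa+1)^2]$, and the others lie in $[0,1/16]$. Fix a contour enclosing only the first interval, and put $\mathbf R(z)=(z\mathbf I-\mathbf Y\mathbf Y^T)^{-1}$. The dominant projector is $\Pi_p=\frac1{2\pi i}\oint\mathbf R(z)\,dz$. The truncation $\mathbf Y\mapsto\Pi_p\mathbf Y$ has differential

$$\mathbf E\mapsto\Pi_p\mathbf E+\frac1{2\pi i}\oint\mathbf R(z)(\mathbf E\mathbf Y^T+\mathbf Y\mathbf E^T)\mathbf R(z)\,dz\;\mathbf Y.$$

Every factor other than $\mathbf E$ is bounded in spectral norm and is within $C\varepsilon$ of its value at $\mathcal X^\star_{\langle p\rangle}$. As an operator for the Frobenius norm, the differential is therefore within $C\varepsilon$ of its value there. That value is [18, Cor. 2]

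$$\mathscr T_p:\mathbf E\mapsto\mathbf P_p\mathbf E+\mathbf P_p^\perp\mathbf E\mathbf P_p',$$

where $\mathbf P_p'$ projects onto the row space of $\mathcal X^\star_{\langle p\rangle}$.

Next, $\mathcal V\times_p\Pi_p-\mathcal X^\star=(\mathcal V-\mathcal X^\star)\times_p\Pi_p+\mathcal X^\star\times_p(\Pi_p-\mathbf P_p)$. So each truncation maps the $\varepsilon$-ball about $\mathcal X^\star$ in $\|\cdot\|_{\rm op}$ into the $C\varepsilon$-ball. By the chain rule, the differential of $\mathscr S_{\mathbf r}$ is within $C\varepsilon$ of $\mathscr T_P\cdots\mathscr T_1$ throughout the $\varepsilon$-ball.

Split $\mathbb T$ into $2^P$ orthogonal blocks, indexed by the set $S$ of modes that carry $\mathbf P_p^\perp$. The map $\mathscr T_p$ is the identity on blocks with $p\notin S$. It is zero on blocks with $p\in S$ and $|S|\ge2$. On the block $S=\{p\}$ it is the projector onto the $p$th summand of $T$. Hence $\mathscr T_P\cdots\mathscr T_1=\mathscr P_T$. Integrating along the segment from $\mathcal V'$ to $\mathcal V$ finishes the proof. ∎

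The next lemma will show that the true modal subspaces remain dominant along the reference sequence. It is where the restriction on $\mu$ is used.

**Lemma 10.** *Let $t=1-\mu\lambda$, with $\mu$ as in (H3). For $k\ge1$ put*

$$a_k=1-\int t^k\,d\nu_\theta,\qquad d_k=\int t^{2k}\,d\nu_\theta-\Big(\int t^k\,d\nu_\theta\Big)^2-\mu^2\theta\int\lambda t^{2k-2}\,d\nu_\theta.$$

*Then $d_k\ge0$ and $a_k^2+d_k>0$.*

*Proof.* On sequences indexed by $n\ge0$, define $(\mathbf Bx)_n=x_n+\sqrt\theta\,x_{n+1}$ and $\mathbf J=\mathbf B^T\mathbf B$. This tridiagonal matrix has diagonal $(1,1+\theta,1+\theta,\dots)$ and off-diagonal entries $\sqrt\theta$. It is the Jacobi matrix of $\nu_\theta$, meaning that $\int\lambda^m\,d\nu_\theta=(\mathbf J^m)_{00}$ for all $m$. This classical fact is the limiting form of the bidiagonal Wishart model [7].

Let $e_0$ be the first basis vector, and put

$$x=(\mathbf I-\mu\mathbf J)^{k-1}e_0,\qquad z=\mathbf Bx,\qquad x^+=x-\mu\mathbf B^Tz.$$

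For $n\ge1$ we have $x_n^+=v_n-\mu\sqrt\theta\,z_{n-1}$, where $v_n=(1-\mu)x_n-\mu\sqrt\theta\,x_{n+1}$. Therefore

$$d_k=\sum_{n\ge1}(x_n^+)^2-\mu^2\theta\sum_{n\ge0}z_n^2=\sum_{n\ge1}\big(v_n^2-2\mu\sqrt\theta\,v_nz_{n-1}\big).$$

We show that $v_nz_{n-1}\le0$, so that $d_k\ge\sum_{n\ge1}v_n^2$. Signs are understood in the weak sense.

*Case $\mu\le1/(1+\theta)$.* The tridiagonal matrices $\mathbf I-\mu\mathbf J$ and $\mathbf I-\mu\mathbf B\mathbf B^T$ have nonnegative diagonals and nonpositive off-diagonals. They therefore preserve the sign pattern $(-1)^n$. Since $z=(\mathbf I-\mu\mathbf B\mathbf B^T)^{k-1}e_0$, each of $x_n,z_n,v_n$ has sign $(-1)^n$, and so $v_nz_{n-1}\le0$. In this case $\xi_0<1$, which gives $a_k>0$.

*Case $\mu\ge1$.* The matrix $\mu\mathbf J-\mathbf I$ has nonnegative entries. All entries of $x$ and $z$ have one sign, and those of $v$ have the opposite sign. Again $v_nz_{n-1}\le0$.

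For strict positivity in this case, note that $a_1=\mu$. For $k\ge2$ we have $x_{k-1}\ne0$ and $x_k=0$. If $\mu>1$, then $v_{k-1}\ne0$. If $\mu=1$, then $a_2=1-\theta\ne0$, and $v_{k-2}\ne0$ for $k\ge3$. ∎

**Lemma 11.** *Fix $\xi_0<\xi_1<\xi_2$.*

*(a) W.h.p., $\|\mathscr A\|\le C$ and $\|\mathscr P_T(\mathscr I-\mu\mathscr H)\mathscr P_T\|\le\xi_1$.*

*(b) W.h.p., for all $k\ge1$ and all $p$,*

$$\|\tilde{\mathcal V}_k-\mathcal X^\star\|_{\rm op}\le C\xi_2^k,\qquad\|\mathbf O_p(\tilde{\mathcal V}_k)\|\le C\xi_2^k(1+\xi_2^k)N^{-1/2}.$$

*(c) For each fixed $k\ge1$, $\|\tilde{\mathcal D}_k\|_F^2/\|\mathcal X^\star\|_F^2\to\int t^{2k}d\nu_\theta$ in probability, and w.h.p. $\tilde{\mathcal V}_k$ has gap $(a_k^2+d_k)/2$.*

*Proof.* Part (a) follows from (10), applied to $\mathscr A$ and to its restriction to $T$. Since $\mathbb C_0\subset T$, it gives $\|\tilde{\mathcal D}_k\|_F\le\xi_1^k\|\mathcal X^\star\|_F$.

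*The component in the core space.* Write $\tilde{\mathcal D}_k=\alpha\mathcal X^\star+\beta\mathcal Z$, where $\mathcal Z\in\mathbb C_0$ is orthogonal to $\mathcal X^\star$, $\|\mathcal Z\|_F=\|\mathcal X^\star\|_F$ and $\beta\ge0$. On the event in (a), $\alpha^2+\beta^2\le\xi_1^{2k}$.

The law of $\mathscr P\mathscr H\mathscr P$ is invariant under rotations of $\mathbb C_0$. So $\mathcal Z$ is distributed as a standard Gaussian element of $\mathbb C_0$ with its component along $\mathcal X^\star$ removed, then rescaled. The mode-$p$ unfolding of that Gaussian element has size $R_p\times\bar R_p$, and $R_p/\bar R_p=\mathcal O(1/N)$. Apply (11) to this unfolding, to its restriction to the row space of $\mathcal X^\star_{\langle p\rangle}$, and to its Frobenius norm. Except with probability $Ce^{-N}$,

$$\Big\|\mathcal Z_{\langle p\rangle}\mathcal Z_{\langle p\rangle}^T-\frac{\|\mathcal X^\star\|_F^2}{R_p}\mathbf P_p\Big\|+\big\|\mathcal Z_{\langle p\rangle}(\mathcal X^\star_{\langle p\rangle})^T\big\|\le CN^{-1/2}.\tag{18}$$

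In particular, $\|\tilde{\mathcal D}_k\|_{\rm op}\le C\xi_1^k$.

*The orthogonal component.* We have $\tilde{\mathcal V}_k=\tilde{\mathcal X}_k+\mu\mathscr P^\perp\mathscr A^\dagger\mathscr A\tilde{\mathcal D}_{k-1}$. Conditionally on $\mathscr A\mathscr P$, the second term is an isotropic Gaussian element of $\mathbb C_0^\perp$, with coordinate variance

$$s^2=\mu^2\|\mathscr A\tilde{\mathcal D}_{k-1}\|^2/M\le C\xi_1^{2k}N^{1-P}.$$

Its norm $\|\cdot\|_{\rm op}$ is at most $CsN^{(P-1)/2}\le C\xi_1^k$, except with probability $Ce^{-N}$.

In adapted orthonormal bases, the unfolding that defines $\mathbf G_p(\tilde{\mathcal V}_k)$ is, up to zero columns,

$$\begin{bmatrix}\mathbf Y&s\mathbf N_1\\ s\mathbf N_2&s\mathbf N_3\end{bmatrix}.$$

Here $\mathbf Y$ is the $R_p\times\bar R_p$ unfolding of the core of $\tilde{\mathcal X}_k$, the $\mathbf N_i$ are independent standard Gaussian matrices, and the second block column has $m\le N^{P-1}$ columns. Apply (11) to that block column, to $\mathbf N_2$, and to the restriction of $\mathbf N_2$ to the row space of $\mathbf Y$. Except with probability $Ce^{-N}$,

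$$\mathbf G_p(\tilde{\mathcal V}_k)=s^2m\mathbf I+\begin{bmatrix}\mathbf Y\mathbf Y^T&0\\0&s^2\bar R_p\mathbf I\end{bmatrix}+\mathbf E,\qquad\|\mathbf E\|\le C\big(s\sqrt N\|\mathbf Y\|+s^2N^{P/2}\big).\tag{19}$$

Since $P\ge3$, we get $\|\mathbf E\|\le C\xi_1^k(1+\xi_1^k)N^{-1/2}$. A union bound proves (b) for $k\le N$.

For $k>N$ and large $N$, we have $\|\tilde{\mathcal V}_k-\mathcal X^\star\|_F\le C\xi_1^k\sqrt N\le\xi_2^kN^{-1/2}$. Part (b) then follows from $\|\mathbf O_p(\mathcal V)\|\le\|\mathcal V-\mathcal X^\star\|_{\rm op}\|\mathcal V\|_{\rm op}$.

*The gap.* By rotation invariance and the Marchenko–Pastur theorem [11], for every polynomial $h$,

$$\frac{\langle\mathcal X^\star,h(\mathscr P\mathscr H\mathscr P)\mathcal X^\star\rangle}{\|\mathcal X^\star\|_F^2}\longrightarrow\int h\,d\nu_\theta$$

in probability. This gives the first claim in (c), and also

$$1-\alpha\to a_k,\qquad\beta^2-\frac{s^2\bar R}{\|\mathcal X^\star\|_F^2}\to d_k.$$

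Since $\tilde{\mathcal X}_k=(1-\alpha)\mathcal X^\star-\beta\mathcal Z$, (18) yields

$$\lambda_{\min}(\mathbf Y\mathbf Y^T)-s^2\bar R_p\ge(1-\alpha)^2+\frac{\|\mathcal X^\star\|_F^2}{R_p}\Big(\beta^2-\frac{s^2\bar R}{\|\mathcal X^\star\|_F^2}\Big)-o(1).$$

As $1\le\|\mathcal X^\star\|_F^2/R_p\le\kappa^2$ and $d_k\ge0$, the right side is at least $a_k^2+d_k-o(1)$ in probability. Lemma 10 and (19) complete the proof. ∎

For $P=3$ these estimates bound $\|\mathbf O_p\|_F$ only by a constant, which need not be small compared with the gap. We therefore also have to propagate errors in $\|\cdot\|_{\rm op}$. The last lemma does this.

**Lemma 12.** *For each fixed $m$, w.h.p.*

$$\|\mathscr B_m\mathscr H\mathscr B_{m-1}\cdots\mathscr H\mathscr B_0\mathcal X^\star\|_{\rm op}\le C_m$$

*simultaneously for all modal operators $\mathscr B_0,\dots,\mathscr B_m$ whose factors have norm at most $1$.*

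*Proof.* The case $m=0$ follows from (17). Let $m\ge1$. Fix the operators, a mode $p$, and a tensor $\mathcal U$ with $\mathcal U_{\langle p\rangle}=\mathbf u\mathbf w^T$, where $\|\mathbf u\|,\|\mathbf w\|\le1$. Put

$$g(\mathscr A)=\langle\mathcal U,\mathscr B_m\mathscr H\cdots\mathscr H\mathscr B_0\mathcal X^\star\rangle.$$

*The mean.* Wick's formula writes $\mathbb Eg$ as $M^{-m}$ times a sum over the pairings of the $2m$ Gaussian factors. View these factors as the edges of a path whose vertices alternate between the $m+1$ operators $\mathscr B_j$ and the $m$ measurement indices. A pairing glues the edges in pairs. The resulting graph is connected and has $m$ edges, so it has at most $m+1$ vertices.

One of these vertices contains both ends of the path. It contributes $\langle\mathcal U,\mathscr B\mathcal X^\star\rangle$, where $\mathscr B$ is a product of some of the $\mathscr B_j$ and their adjoints. By (17), this is at most $\kappa$ in absolute value. Every other vertex contributes either $M$ or the trace of such a product, hence at most $\max\{M,\bar N\}\le CM$. Therefore $|\mathbb Eg|\le C_m$.

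*The fluctuations.* Let $L=2+\sqrt{\bar N/M}$. Let $\hat{\mathscr A}$ be the nearest point to $\mathscr A$, in Frobenius norm, in the convex set of operators of norm at most $L$. By (10), $\hat{\mathscr A}=\mathscr A$ except with probability $2e^{-M/2}$, and $\mathbb Eg(\hat{\mathscr A})=\mathbb Eg(\mathscr A)+o(1)$.

The map $\mathscr A\mapsto g(\hat{\mathscr A})$ is Lipschitz in Frobenius norm, with constant at most $2mL^{2m-1}\|\mathcal X^\star\|_F\le C_m\sqrt N$. The entries of $\mathscr A$ have variance $1/M$, so Gaussian concentration [17, Th. 5.2.2] gives

$$\Pr\big(|g(\hat{\mathscr A})|>C_m+u\big)\le2\exp(-c_mu^2N^{P-1}).$$

The function $g(\hat{\mathscr A})$ is multilinear in $\mathbf u$, $\mathbf w$ and the factors of the $\mathscr B_j$. The logarithm of the size of the net in Lemma 6 is at most $C_m(N^2+N^{P-1})\le2C_mN^{P-1}$. Taking $u$ to be a large enough constant finishes the proof. ∎

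*Proof of Theorem 4.* Put $\Delta_k=\mathcal X_k-\tilde{\mathcal X}_k$. Then

$$\mathcal V_k-\tilde{\mathcal V}_k=(\mathscr I-\mu\mathscr H)\Delta_{k-1}+\mu\mathscr A^\dagger\mathbf e,\qquad\|\mathcal V_k-\tilde{\mathcal V}_k\|_F\le\Lambda(\|\Delta_{k-1}\|_F+\|\mathbf e\|),\tag{20}$$

where $\Lambda\ge1$ is a constant that w.h.p. bounds $\|\mathscr I-\mu\mathscr H\|$ and $\mu\|\mathscr A\|$.

*Step 1: finitely many iterations.* We claim that for each fixed $k$ there are $c_k\in(0,1]$ and $C_k$ such that, w.h.p., for all $\|\mathbf e\|\le c_k$,

$$\|\mathcal V_k-\tilde{\mathcal V}_k\|_{\rm op}+\max_p\|\Pi_p^{(k)}-\mathbf P_p\|\le C_k(N^{-1/2}+\|\mathbf e\|),\qquad\|\Delta_k\|_F\le C_k.\tag{21}$$

Assume this for all earlier iterations. Unrolling (2) gives

$$\mathcal V_k=\mu\sum_{j=0}^{k-1}(\mathscr I-\mu\mathscr H)\Pi^{(k-1)}\cdots(\mathscr I-\mu\mathscr H)\Pi^{(k-j)}\big(\mathscr H\mathcal X^\star+\mathscr A^\dagger\mathbf e\big),$$

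where the product is empty for $j=0$. Setting $\mathbf e=\mathbf 0$ and replacing every projector by $\mathscr P$ gives $\tilde{\mathcal V}_k$.

The terms containing $\mathbf e$ have Frobenius norm at most $C_k\|\mathbf e\|$. In the other terms, replace the factors $\Pi_p^{(j)}$ by $\mathbf P_p$ one at a time. The total change is a sum of boundedly many products as in Lemma 12, each containing one factor $\Pi_p^{(j)}-\mathbf P_p$. That lemma is uniform in the factors, so their dependence on $\mathscr A$ is harmless. Hence

$$\|\mathcal V_k-\tilde{\mathcal V}_k\|_{\rm op}\le C_k\Big(\max_{j<k,\,p}\|\Pi_p^{(j)}-\mathbf P_p\|+\|\mathbf e\|\Big).$$

For large $N$ and small $c_k$, the induction hypothesis and Lemma 11 allow us to apply Lemma 8. Its spectral version gives the first bound in (21). Its Frobenius version gives the second, by (20) and $\|\mathbf O_p(\tilde{\mathcal V}_k)\|_F\le\sqrt N\|\mathbf O_p(\tilde{\mathcal V}_k)\|\le C_k$. This proves the claim.

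Since $\|\mathcal X^\star\|_F\to\infty$, (21) and Lemma 11(c) prove (i). If $\xi_0>1$, the integral in (8) tends to infinity with $k$, which proves (iii).

*Step 2: contraction of the deviation.* For (ii), choose $\xi_0<\xi_1<\xi_2<\xi_3<\xi$ and define

$$\|\Delta\|_\sharp=\|\mathscr P_T\Delta\|_F+\frac\Lambda{\xi_1}\|\mathscr P_T^\perp\Delta\|_F.$$

Then $\|\Delta\|_F\le\|\Delta\|_\sharp\le C\|\Delta\|_F$. By Lemma 11(a),

$$\|\mathscr P_T(\mathscr I-\mu\mathscr H)\Delta\|_\sharp\le\xi_1\|\Delta\|_\sharp.$$

Fix a small constant $\varepsilon>0$. By Lemma 11(b), there is a constant $K_0$ such that $\|\tilde{\mathcal V}_k-\mathcal X^\star\|_{\rm op}\le\varepsilon/2$ for all $k>K_0$. For small $\varepsilon$ these tensors all have gap $1/2$. Lemma 8 with $\mathcal V=\tilde{\mathcal V}=\tilde{\mathcal V}_k$ then gives

$$\|\mathscr S_{\mathbf r}(\tilde{\mathcal V}_k)-\tilde{\mathcal X}_k\|_F\le C\xi_2^k\qquad(k>K_0).$$

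Suppose that $k>K_0$ and that

$$\|\mathcal V_k-\tilde{\mathcal V}_k\|_{\rm op}\le\varepsilon/2.\tag{22}$$

Lemma 9 and (20) imply

$$\|\Delta_k\|_\sharp\le(\xi_1+C\varepsilon)\|\Delta_{k-1}\|_\sharp+C\xi_2^k+C\|\mathbf e\|,$$

with $C$ independent of $\varepsilon$. We choose $\varepsilon$ so that $\xi_1+C\varepsilon\le\xi_2$, and start this recursion from the bound (21) at $K_0$. As long as (22) holds at iterations $K_0+1,\dots,k$, we obtain

$$\|\Delta_k\|_F\le C'(\xi_3^k+\|\mathbf e\|),\tag{23}$$

where $C'$ depends on $K_0$ but not on $k$. By enlarging $C'$, we make (23) hold for $k\le K_0$ too.

*Step 3: all iterations.* Choose a constant $K_1>K_0$ with $\Lambda C'\xi_3^{K_1}\le\varepsilon/4$. Then choose $c>0$ such that $\Lambda(C'+1)c\le\varepsilon/4$, and such that $c\le c_k$ and $C_kc\le\varepsilon/4$ for all $k\le K_1$. Let $\|\mathbf e\|\le c$.

For $K_0<k\le K_1$ and large $N$, condition (22) follows from (21). For $k>K_1$ it follows inductively from (20) and from (23) at iteration $k-1$. Thus (23) holds for every $k$. Only finitely many events of probability tending to one were used, and none depends on $\mathbf e$.

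Finally, for all $k\ge1$ and large $N$,

$$\|\mathcal X^\star-\mathcal X_k\|_F\le\xi_1^k\|\mathcal X^\star\|_F+C'\xi_3^k+C'\|\mathbf e\|\le\xi^k\|\mathcal X^\star\|_F+C'\|\mathbf e\|,$$

because $\|\mathcal X^\star\|_F\to\infty$. The case $k=0$ is trivial. This proves (ii). ∎
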